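\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\mE}{\mathbb E}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Rf}{\mathcal R_p}
\newcommand{\Rb}{\mathcal R_r}
\newcommand{\tnf}{\widetilde{\nabla}f}

\title{A Short Convergence Proof for Accelerated Randomized Methods
with Inexact Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the convergence theorem
of Dvurechensky, Gasnikov, Tyurin and Zholobov for accelerated randomized methods
with inexact oracle. Feasibility of the iterates follows from one inequality
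between constraint slacks, with no expansion of an iterate in terms of earlier
points. The oracle error is handled by adding a constant to the usual potential.
The expectation of the shifted potential grows by a factor of at most $4/3$ over
the whole run, so no preliminary bound on the trajectory is needed. This single
estimate gives both statements of the theorem, the second with smaller constants.
\end{abstract}

\section*{Introduction}

In this paper, we revisit the framework of \cite{DGTZ} for minimizing a smooth
convex function over a closed convex set when only a random, inexact projection of
the gradient is available. Its generic algorithm, the Unified Accelerated
Randomized Method (UARM), has block-coordinate descent, directional search and
derivative-free methods as special cases. The main result,
\cite[Theorem~1]{DGTZ}, bounds the expected objective residual of UARM for a
controlled and for an uncontrolled oracle error.

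Two obstacles separate this theorem from the textbook analysis of acceleration.
First, the update of the main iterate is not a convex combination of the current
points, so its feasibility requires proof. Second, the oracle error is multiplied
by the distance from an iterate to the solution, and the feasible set may be
unbounded. In \cite{DGTZ}, both are overcome by computations involving the whole
history of the method. This suggests the following question.
\textit{Can each obstacle be removed by one inequality between consecutive
iterates?} We show that it can, with the same algorithm and assumptions and with
no loss in the constants.

\subsection*{Related Work}

The only earlier proof of the theorem that we know is the one in \cite{DGTZ}. It
consists of a feasibility lemma, three lemmas on the progress of one step, and two
inductions, one for each type of error. Each induction bounds the expected distance
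to the solution by solving a quadratic inequality at every step. We review the
tools available for each part.

Feasibility is obtained in \cite{DGTZ} by the argument of Fercoq and Richt\'arik
\cite[Lemma~2]{FR}. The iterate is expanded in all previous prox-points, a
three-case recursion is derived for the triangular array of coefficients, and the
coefficients are shown to be nonnegative and to sum to one. Such expansions are the
standard tool for this type of update, see \cite{LLX,QR} and, more recently,
\cite{Bil}. In those papers they also serve to treat a composite term, which is
absent here.

The shortest treatment of one step combines the three-point identity of \cite{CT}
with a potential function, as in \cite{Tseng,FR,BG,TB}. Our Lemma~\ref{Lm:step}
merges Lemmas~2--4 of \cite{DGTZ} in this standard way, and we claim no new idea
for it.

For errors on an unbounded set, the usual route is that of Schmidt, Le Roux and Bach
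\cite{SLB}. One sums the one-step inequalities, bounds all distances to the solution
by a lemma on a nonlinear recurrence, and substitutes these bounds into the sum.
Recurrent estimates of the distance are also used in \cite{DGG,VGDS}. Closest to our
treatment are the analyses of inexact proximal steps in \cite{LMH,KM}, where Young's
inequality with summable weights moves a part of the error into the potential. We
borrow this idea. Adding a constant to make a differential or difference inequality
homogeneous is also a classical device, familiar from Gr\"onwall's lemma.

\subsection*{Our Approach and Contributions}

Even with the above tools, a proof of the theorem would contain the coefficient
recursion of \cite{FR}, followed either by the recurrence lemma of \cite{SLB} or by
an inhomogeneous weighted recursion as in \cite{LMH}. Our proof contains none of
these. Its contributions are the following.
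\begin{itemize}
\item We prove feasibility from an invariant: in every linear inequality valid on
the feasible set, the slack of the iterate $x_k$ is at least a prescribed fraction
of the slack of the prox-point $u_k$. The update of $x_k$ preserves this by an
identity. We have not seen this argument elsewhere. See Lemma~\ref{Lm:feas}.
\item We choose the weights in Young's inequality proportional to the errors. Then
one constant shift of the potential turns every error term into a small multiple of
the potential itself. The two statements of the theorem become two substitutions
into one bound. See Theorem~\ref{Th:main}.
\item At no extra cost, the bound allows the error level to vary between iterations.
See Section~\ref{S:ext}.
\end{itemize}

Section~\ref{S:prel} recalls the setting. Section~\ref{S:UARM} contains the method
and the proof. Section~\ref{S:ext} discusses varying error levels and a degenerate
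range of the normalizing constant, and Section~\ref{S:appl} lists the resulting
rates for particular methods.

\section{Preliminaries}\label{S:prel}

\subsection{Notation}

Let $E$ be a finite-dimensional real space with norm $\|\cdot\|$, let
$\|\cdot\|_*$ be the dual norm on $E^*$, and let $Q\subseteq E$ be closed and
convex. The block structure that these objects have in \cite{DGTZ} plays no role in
the proof.

We fix a \textit{prox-function} $d$. It is continuous and convex on $Q$, and has a
continuous selection of subgradients $\nabla d$ on the set $Q^0\subseteq Q$ where
subgradients exist. Its \textit{Bregman divergence} satisfies
\begin{equation}\label{eq:V}
V[u](z):=d(z)-d(u)-\la\nabla d(u),z-u\ra\ \ge\ \tfrac12\|z-u\|^2,
\qquad u\in Q^0,\ z\in Q.
\end{equation}
For $u\in Q^0$ and $s\in E^*$, the minimizer $u_+$ of $V[u](\cdot)+\la s,\cdot\ra$
over $Q$ lies in $Q^0$ and satisfies the first-order optimality condition
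$\la\nabla d(u_+)-\nabla d(u)+s,z-u_+\ra\ge0$ for all $z\in Q$. Expanding the
definition of $V$ gives
$\la\nabla d(u_+)-\nabla d(u),z-u_+\ra=V[u](z)-V[u](u_+)-V[u_+](z)$, so this
condition reads
\begin{equation}\label{eq:three}
V[u_+](z)\le V[u](z)-V[u](u_+)+\la s,z-u_+\ra,\qquad z\in Q.
\end{equation}

\subsection{Problem Statement and Assumptions}

The problem is
\[
\min_{x\in Q}f(x),
\]
where $f$ is convex and differentiable. We fix a solution $x_*$ and write
$f_*=f(x_*)$. The three assumptions below are those of \cite{DGTZ}.

\begin{assumption}[Randomized Inexact Oracle]\label{A:oracle}
A call of the oracle at $y\in Q$ returns
\[
\tnf(y)=\rho\,\Rb\bigl(\Rf^T\nabla f(y)+\xi(y)\bigr).
\]
Here $\rho$ is a known positive constant, $\Rf^T:E^*\to H^*$ and $\Rb:H^*\to E^*$
are random linear operators, $H$ is an auxiliary space, and $\xi(y)\in H^*$ is an
error, possibly random. For some \textit{error level} $\delta\ge0$,
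\begin{equation}\label{eq:oracle}
\mE\,\rho\Rb\Rf^T\nabla f(y)=\nabla f(y),\qquad \|\Rb\xi(y)\|_*\le\delta .
\end{equation}
\end{assumption}

The operators are drawn afresh at each call, so the equality in \eqref{eq:oracle}
holds conditionally on the past. We let the $k$-th call have its own deterministic
error level $\delta_k$.

\begin{assumption}[Regularity of Prox-Mapping]\label{A:reg}
For all $u\in Q^0$, $y\in Q$ and $\alpha>0$, the point
$u_+=\arg\min_{x\in Q}\{V[u](x)+\alpha\la\tnf(y),x\ra\}$ obeys
\begin{equation}\label{eq:reg}
\la\Rb\Rf^T\nabla f(y),u_+-u\ra=\la\nabla f(y),u_+-u\ra .
\end{equation}
\end{assumption}

\begin{assumption}[Smoothness]\label{A:smooth}
With $u,y,u_+$ as above, every point $x\in Q$ of the form $x=y+a(u_+-u)$,
$a\in\R$, obeys
\begin{equation}\label{eq:smooth}
f(x)\le f(y)+\la\nabla f(y),x-y\ra+\tfrac12\|x-y\|^2 .
\end{equation}
\end{assumption}

We take $\rho\ge1$. This holds in every example of \cite{DGTZ}, and the proof given
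there uses it tacitly through the inequality $1-1/\rho\ge0$. For completeness,
Subsection~\ref{S:rho} covers $0<\rho<1$ as well.

\section{Unified Accelerated Randomized Method}\label{S:UARM}

We first recall the method, and then prove two lemmas and the theorem.

\begin{algo}[UARM, \cite{DGTZ}]\label{Alg}
Given $u_0\in Q^0$, put $x_0=y_0=u_0$ and $A_0=1-1/\rho$. For $k=1,2,\dots$, let
$\alpha_k$ be the larger root of $A_{k-1}+\alpha_k=\rho^2\alpha_k^2$, put
$A_k=A_{k-1}+\alpha_k$ and $t_k=\rho\alpha_k/A_k$, and compute
\begin{align}
y_k&=\frac{A_{k-1}x_{k-1}+\alpha_ku_{k-1}}{A_k},\label{eq:y}\\
u_k&=\arg\min_{x\in Q}\bigl\{V[u_{k-1}](x)+\alpha_k\la\tnf(y_k),x\ra\bigr\},
\label{eq:u}\\
x_k&=y_k+t_k(u_k-u_{k-1}).\label{eq:x}
\end{align}
\end{algo}

For $k=1$ the two roots are $1/\rho$ and $(1-\rho)/\rho^2$, so $\alpha_1=1/\rho$
and $A_1=1$. The sequence $A_k$ increases, and $t_k=1/\sqrt{A_k}$. With $t_0:=1$,
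we therefore have
\begin{equation}\label{eq:t}
A_kt_k=\rho\alpha_k,\qquad A_kt_k^2=1,\qquad 0<t_k\le t_{k-1}\le1,\qquad k\ge1.
\end{equation}

\begin{lemma}\label{Lm:feas}
All points $x_k,y_k$ of Algorithm~\ref{Alg} lie in $Q$.
\end{lemma}

\begin{proof}
Let $h$ range over the affine functions that are nonnegative on $Q$. Since $Q$ is
closed and convex, it contains every point at which all such $h$ are nonnegative.
We show by induction that
\[
h(x_k)\ge t_kh(u_k)\qquad\text{for all }h,
\]
which implies $x_k\in Q$. For $k=0$ this is an equality. If it holds for $k-1$, then
by \eqref{eq:t} both $h(x_{k-1})$ and $h(u_{k-1})$ are at least
$t_kh(u_{k-1})\ge0$, and hence so is their convex combination $h(y_k)$. Thus
$y_k\in Q$, the point $u_k\in Q$ is defined, and \eqref{eq:x} gives
\[
h(x_k)-t_kh(u_k)=h(y_k)-t_kh(u_{k-1})\ge0.\qedhere
\]
\end{proof}

We measure progress by the usual potential
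\[
\Phi_k=A_k\bigl(f(x_k)-f_*\bigr)+V[u_k](x_*).
\]

\begin{lemma}\label{Lm:step}
For every $k\ge1$,
\begin{equation}\label{eq:step}
\Phi_k\le\Phi_{k-1}+M_k+\rho\alpha_k\delta_k\|u_k-x_*\|,
\end{equation}
where $M_k$ has mean zero conditionally on the first $k-1$ iterations.
\end{lemma}

\begin{proof}
Let $g=\rho\Rb\Rf^T\nabla f(y_k)$ be the unbiased part of the oracle's answer, and
let $\ell(z)=f(y_k)-f_*+\la\nabla f(y_k),z-y_k\ra$. By Lemma~\ref{Lm:feas}, we may
apply \eqref{eq:smooth} to $x_k$ and $y_k$. Using \eqref{eq:x}, \eqref{eq:t} in the
first line and \eqref{eq:y}, \eqref{eq:reg}, \eqref{eq:V} in the second, we get
\begin{align*}
A_k\bigl(f(x_k)-f_*\bigr)
&\le A_k\ell(y_k)+\rho\alpha_k\la\nabla f(y_k),u_k-u_{k-1}\ra
 +\tfrac12\|u_k-u_{k-1}\|^2\\
&\le A_{k-1}\ell(x_{k-1})+\alpha_k\ell(u_{k-1})+\alpha_k\la g,u_k-u_{k-1}\ra
 +V[u_{k-1}](u_k).
\end{align*}
Since $\|\tnf(y_k)-g\|_*\le\rho\delta_k$, inequality \eqref{eq:three} for the step
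\eqref{eq:u} gives
\[
V[u_k](x_*)\le V[u_{k-1}](x_*)-V[u_{k-1}](u_k)+\alpha_k\la g,x_*-u_k\ra
 +\rho\alpha_k\delta_k\|u_k-x_*\|.
\]
By convexity, $\ell(x_{k-1})\le f(x_{k-1})-f_*$ and $\ell(x_*)\le0$. The latter
means that $\ell(u_{k-1})\le\la\nabla f(y_k),u_{k-1}-x_*\ra$. Hence the sum of the
two displays yields \eqref{eq:step} with
$M_k=\alpha_k\la g-\nabla f(y_k),x_*-u_{k-1}\ra$. The first $k-1$ iterations
determine $y_k$ and $u_{k-1}$, so $M_k$ has conditional mean zero by
\eqref{eq:oracle}.
\end{proof}

Statements 1 and 2 below are the two statements of \cite[Theorem~1]{DGTZ}.

\begin{theorem}\label{Th:main}
Suppose that Assumptions~\ref{A:oracle}--\ref{A:smooth} hold, and put
$P_0^2=A_0(f(x_0)-f_*)+V[u_0](x_*)$. For every $k\ge1$ and every
$S\ge\rho\sum_{i=1}^k\alpha_i\delta_i$, Algorithm~\ref{Alg} satisfies
\begin{equation}\label{eq:main}
A_k\bigl(\mE f(x_k)-f_*\bigr)\le\mE\Phi_k\le\frac43P_0^2+\frac83S^2 .
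\end{equation}
In particular, let the error level in the first $k$ iterations be at most $\delta$.
\begin{enumerate}
\item \textup{(Controlled error.)} If $\delta\le\dfrac{P_0}{4\rho A_k}$, then
$\ \mE f(x_k)-f_*\le\dfrac{3P_0^2}{2A_k}$.
\item \textup{(Uncontrolled error.)} For any $\delta$,
$\ \mE f(x_k)-f_*\le\dfrac{2P_0^2}{A_k}+4A_k\rho^2\delta^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
By continuity in $S$, we may assume $S>0$. Put
\[
r=4S,\qquad \lambda_i=\frac{\rho\alpha_i\delta_i}{r},\qquad
\Psi_i=\Phi_i+\frac{r^2}{2}.
\]
For $1\le i\le k$, inequality \eqref{eq:V} and $f(x_i)\ge f_*$ give
\[
r\|u_i-x_*\|\le\tfrac12\|u_i-x_*\|^2+\tfrac12r^2\le\Psi_i .
\]
So the error term in Lemma~\ref{Lm:step} at step $i$ is at most $\lambda_i\Psi_i$,
and
\[
0\le(1-\lambda_i)\Psi_i\le\Psi_{i-1}+M_i .
\]
Taking the conditional and then the full expectation, we obtain
$(1-\lambda_i)\mE\Psi_i\le\mE\Psi_{i-1}$. Since
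$\prod_{i=1}^k(1-\lambda_i)\ge1-\sum_{i=1}^k\lambda_i\ge\frac34$, it follows that
\[
\mE\Psi_k\le\tfrac43\Psi_0 .
\]
This is \eqref{eq:main}, because $\Phi_0=P_0^2$ and $r^2/2=8S^2$.

Finally, $\sum_{i=1}^k\alpha_i=A_k-A_0\le A_k$. Statement~1 is \eqref{eq:main} with
$S=P_0/4$, as $\frac43+\frac16=\frac32$. Statement~2 follows from \eqref{eq:main}
with $S=\rho\delta A_k$, even with $\frac43$ and $\frac83$ in place of $2$ and $4$.
\end{proof}

The theorem is now proved. To express it in terms of $k$, we record how $A_k$ grows.

\begin{lemma}\label{Lm:growth}
For every $k\ge1$, $\ 1+\frac{k-1}{2\rho}\le\sqrt{A_k}\le1+\frac{k-1}{\rho}$.
\end{lemma}

\begin{proof}
We have $A_1=1$ and $A_k-A_{k-1}=\sqrt{A_k}/\rho$, whence
\[
\sqrt{A_k}-\sqrt{A_{k-1}}
=\frac1\rho\cdot\frac{\sqrt{A_k}}{\sqrt{A_k}+\sqrt{A_{k-1}}}
\in\Bigl[\frac1{2\rho},\frac1\rho\Bigr].\qedhere
\]
\end{proof}

\begin{remark}
The shift loses nothing against the longer route through distance bounds. With any
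$r>S>0$ in place of $4S$, the same proof gives
$\mE\Phi_k\le(rP_0^2+r^2S/2)/(r-S)$. At $r=S+\sqrt{2P_0^2+S^2}$ the right-hand side
equals $P_0^2+S^2+S\sqrt{2P_0^2+S^2}$. This is exactly the bound obtained by summing
\eqref{eq:step} and applying the recurrence lemma \cite[Lemma~1]{SLB}.
\end{remark}

\section{Extensions}\label{S:ext}

\subsection{Error Levels That Vary with the Iteration}

In Statement~1, the threshold $P_0/(4\rho A_k)$ applies to all of the first $k$
iterations. This is how the condition is used in \cite{DGTZ}, where one $\delta$ is
taken out of the sum over iterations and compared with the final $A_k$. If the
number of iterations is not fixed in advance, one can require instead
\[
\delta_i\le\frac{P_0}{4\rho\alpha_i\,i(i+1)},\qquad i\ge1.
\]
Then $S=P_0/4$ is admissible in \eqref{eq:main} for every $k$, so the conclusion of
Statement~1 holds along the whole run.

The wording of \cite[Theorem~1]{DGTZ} could also suggest the weaker requirement
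$\delta_i\le P_0/(4\rho A_i)$, with the running index $i$. Under that reading the
conclusion is false, as the following example shows.

Fix $k\ge2$. Let $Q=[0,\infty)\subset\R$, $d(x)=x^2/2$, $\rho=1$, and let $\Rf,\Rb$
be identities. Take $f(x)=x/(8A_k)$ and $u_0=\sqrt2$, so that $x_*=0$ and $P_0=1$.
Let the error at iteration $i$ be $\xi=-1/(4A_i)$. All three assumptions hold, with
$\delta_i=P_0/(4\rho A_i)$. By Lemma~\ref{Lm:growth}, for $i\le k$,
\[
u_i-u_{i-1}=\alpha_i\Bigl(\frac1{4A_i}-\frac1{8A_k}\Bigr)
\ge\frac{1}{8\sqrt{A_i}}\ge\frac1{8i},
\]
and hence $u_i\ge\frac18\ln i$. Since $\rho=1$, equations \eqref{eq:y} and
\eqref{eq:x} give $x_k=A_k^{-1}\sum_{i=1}^k\alpha_iu_i$. The weights $\alpha_i$
increase, so the indices $i>k/2$ carry at least half of the total weight $A_k$.
Therefore
\[
A_k\bigl(f(x_k)-f_*\bigr)=\frac{x_k}{8}\ge\frac{\ln(k/2)}{128},
\]
which exceeds $\frac32P_0^2$ for large $k$.

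\subsection{The Case $\rho<1$}\label{S:rho}

Let $0<\rho<1$, so that $A_0<0$, and let $P_0^2\ge0$, as the notation presupposes.
We check that Theorem~\ref{Th:main} still holds.

The number $\alpha_1$ is at least the root $1/\rho$ and at least the mean
$1/(2\rho^2)$ of the two roots. Hence $A_1=\rho^2\alpha_1^2\ge\max\{1,\alpha_1/2\}$.
In particular, \eqref{eq:t} holds, and
$-A_0=\alpha_1-A_1\le\alpha_1/2\le\alpha_k/2$ for all $k\ge1$. The sign of $A_0$
enters Lemmas~\ref{Lm:feas} and~\ref{Lm:step} only at the first step, where it is
immaterial because $y_1=x_0=u_0$. So both lemmas and \eqref{eq:main} remain valid.

Only the inequality $\sum_{i=1}^k\alpha_i\le A_k$ fails. To replace it, put
$a=\rho\delta(A_{k-1}-A_0)$ and $b=\rho\delta\alpha_k$, so that
$a+b/2\le\rho\delta A_k$. Use $b\|u_k-x_*\|\le b^2/2+V[u_k](x_*)$ in
\eqref{eq:step}, and then bound $\mE\Phi_{k-1}$ by \eqref{eq:main} with $S=a$ (for
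$k=1$ this bound is trivial). We obtain
\[
A_k\bigl(\mE f(x_k)-f_*\bigr)\le\mE\Phi_{k-1}+\frac{b^2}2
\le\frac43P_0^2+\frac83\Bigl(a+\frac b2\Bigr)^2
\le\frac43P_0^2+\frac83(\rho\delta A_k)^2 ,
\]
which gives both statements.

\section{Examples of Applications}\label{S:appl}

For $\rho\ge1$ and a constant error level $\delta$, inequality \eqref{eq:main} and
Lemma~\ref{Lm:growth} give
\[
\mE f(x_k)-f_*\le\frac{16\rho^2P_0^2}{3(k-1+2\rho)^2}
+\frac83(k-1+\rho)^2\delta^2 .
\]
This applies to each of the seven methods for which the three assumptions are
verified in \cite{DGTZ}. We recall the parameters found there for three of them.
\begin{itemize}
\item \textit{Random directional search} in $\R^n$, with an $L$-Lipschitz gradient
and directional derivatives known up to $\Delta$: $\rho=n$ and
$\delta=\Delta/\sqrt L$.
\item \textit{Random block-coordinate descent} with $n$ blocks, block Lipschitz
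constants $L_i$, Euclidean or entropy setup, and block derivatives known up to
$\Delta$: $\rho=n$ and $\delta=\Delta/\sqrt{\min_iL_i}$.
\item \textit{Random derivative-free directional search} in $\R^n$, with an
$L$-Lipschitz gradient, function values known up to $\Delta$, and finite-difference
step $2\sqrt{\Delta/L}$: $\rho=n$ and $\delta=2\sqrt\Delta$.
\end{itemize}

\section*{Conclusion}

The convergence theorem for UARM needs only two observations beyond the standard
one-step estimate. The inequality $h(x_k)\ge t_kh(u_k)$ keeps the iterates feasible.
The inequality $r\|u_k-x_*\|\le\Phi_k+r^2/2$ lets the potential absorb the oracle
error, whether or not it is controlled. The first observation uses nothing about the
oracle and the second nothing about the form of the updates, so both may be useful
for other accelerated methods.

\begin{thebibliography}{99}

\bibitem{BG} N.~Bansal and A.~Gupta, \emph{Potential-function proofs for gradient
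methods}, Theory of Computing, 15 (2019), pp.~1--32.

\bibitem{Bil} O.~Bilenne, \emph{Parametrization and convergence of a primal-dual
block-coordinate approach to linearly-constrained nonsmooth optimization},
arXiv:2408.16424, 2024.

\bibitem{CT} G.~Chen and M.~Teboulle, \emph{Convergence analysis of a proximal-like
minimization algorithm using Bregman functions}, SIAM J. Optim., 3 (1993),
pp.~538--543.

\bibitem{DGTZ} P.~Dvurechensky, A.~Gasnikov, A.~Tyurin, and V.~Zholobov,
\emph{Unifying framework for accelerated randomized methods in convex optimization},
arXiv:1707.08486 (first version 2017).

\bibitem{DGG} P.~Dvurechensky, E.~Gorbunov, and A.~Gasnikov, \emph{An accelerated
directional derivative method for smooth stochastic convex optimization},
arXiv:1804.02394, 2018.

\bibitem{FR} O.~Fercoq and P.~Richt\'arik, \emph{Accelerated, parallel, and proximal
coordinate descent}, SIAM J. Optim., 25 (2015), pp.~1997--2023; arXiv:1312.5799.

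\bibitem{KM} A.~Kulunchakov and J.~Mairal, \emph{A generic acceleration framework
for stochastic composite optimization}, NeurIPS, 2019; arXiv:1906.01164.

\bibitem{LMH} H.~Lin, J.~Mairal, and Z.~Harchaoui, \emph{Catalyst acceleration for
first-order convex optimization: from theory to practice}, J. Mach. Learn. Res., 18
(2018), pp.~1--54; arXiv:1712.05654.

\bibitem{LLX} Q.~Lin, Z.~Lu, and L.~Xiao, \emph{An accelerated proximal coordinate
gradient method and its application to regularized empirical risk minimization},
arXiv:1407.1296, 2014.

\bibitem{QR} Z.~Qu and P.~Richt\'arik, \emph{Coordinate descent with arbitrary
sampling I: algorithms and complexity}, arXiv:1412.8060, 2014.

\bibitem{SLB} M.~Schmidt, N.~Le Roux, and F.~Bach, \emph{Convergence rates of
inexact proximal-gradient methods for convex optimization}, NIPS, 2011;
arXiv:1109.2415.

\bibitem{TB} A.~Taylor and F.~Bach, \emph{Stochastic first-order methods:
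non-asymptotic and computer-aided analyses via potential functions}, COLT, 2019;
arXiv:1902.00947.

\bibitem{Tseng} P.~Tseng, \emph{On accelerated proximal gradient methods for
convex-concave optimization}, manuscript, 2008.

\bibitem{VGDS} A.~Vasin, A.~Gasnikov, P.~Dvurechensky, and V.~Spokoiny,
\emph{Accelerated gradient methods with absolute and relative noise in the
gradient}, arXiv:2102.02921, 2021.

\end{thebibliography}

\end{document}
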